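# Forgetting in Horn Description Logics with Inverse Roles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when symbols can be eliminated from a Horn description logic ontology with inverse roles without changing the answers to queries. The input is a signature $\Sigma$ and a Horn-$\mathcal{ALCHIF}$ TBox in which functional roles have no subroles. The question is whether some finite set of existential rules over $\Sigma$, with equality and $\bot$ allowed in heads, has the same consistent $\Sigma$-ABoxes and gives the same answers to all conjunctive $\Sigma$-queries. We prove that this problem is 2ExpTime-complete. We obtain the same complexity for the existence of deductive uniform interpolants in $\mathcal{ELI}$, and in $\mathcal{ELHIF}_\bot$ provided that no eliminated role hides a conjunction of remaining roles. In all these cases, an interpolant of at most quadruple exponential size can be computed whenever one exists. This bound is tight already for $\mathcal{ELI}$, and it is one exponential higher than in $\mathcal{EL}$ and $\mathcal{ALC}$. The upper bounds rest on a test of whether a regular tree language contains, for every radius, a tree on which a given constraint is solvable in all balls of that radius.

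## 1. Introduction

An ontology that is used for querying data often has a much larger vocabulary than a single application needs. One would then like to eliminate the superfluous symbols, in order to reuse a part of the ontology, to summarize it, or to publish it without its confidential vocabulary. This operation is known as *forgetting*, and its result is called a *uniform interpolant*. It is the constructive counterpart of conservative extension: the task is to find an ontology over a signature $\Sigma$ whose $\Sigma$-consequences are those of the given one.

There are two natural choices for what must be preserved. A *query interpolant* of a description logic (DL) TBox $\mathcal T$ can replace $\mathcal T$ in answering conjunctive queries (CQs), for all data sets and all queries over $\Sigma$. A *deductive interpolant* preserves the entailed TBox statements over $\Sigma$. Neither needs to exist. For instance, $\{A\sqsubseteq X,\ X\sqsubseteq\exists r.X\}$ implies that instances of $A$ start $r$-paths of every length, and these consequences have no finite axiomatization over $\{A,r\}$. The basic problems are thus to decide existence, to compute interpolants, and to bound their size.

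For deductive interpolants, existence is 2ExpTime-complete in $\mathcal{ALC}$ (Lutz & Wolter, 2011) and ExpTime-complete in $\mathcal{EL}$ (Lutz, Seylan, & Wolter, 2012). In both logics the worst-case size is triple exponential (Lutz & Wolter, 2011; Nikitina & Rudolph, 2014); see the survey by Jung, Koopmann, and Knorr (2025). Forgetting that preserves query answers has been studied for DL-Lite (Kontchakov, Wolter, & Zakharyaschev, 2010) and for $\mathcal{EL}$ terminologies (Konev, Walther, & Wolter, 2009). For $\mathcal{ELI}$, the different problem of Craig interpolant existence was settled by Fortin, Konev, and Wolter (2022).

The closest work is that of Jung, Lutz, Martel, and Schneider (2020). They show that query inseparability of two *given* Horn-$\mathcal{ALCHIF}$ TBoxes is 2ExpTime-complete, so a candidate TBox can be verified. Decidability extends to frontier-one existential rules, but fails for linear ones (Jung, Lutz, & Marcinkowski, 2022). As far as we know, it has remained open whether the existence of either kind of interpolant is decidable for general TBoxes, even in $\mathcal{ELI}$.

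Inverse roles cause two difficulties. First, a counterexample to a candidate interpolant must satisfy all small consequences of $\mathcal T$ and violate a large one. Without inverse roles, one can arrange that the only violation is at the root of a tree. With them, a change in one subtree affects all others, and pumping has to be done everywhere at once. Second, a CQ can detect parts of a model that are connected to the data only by eliminated roles. Jung et al. (2020) show that these parts call for homomorphisms from all finite substructures in place of a single homomorphism. For forgetting, we must in addition decide whether finitely many of these substructures generate all the others.

We overcome both difficulties and obtain the following results. Like Jung et al., we assume throughout that functional roles have no subroles.

1. For Horn-$\mathcal{ALCHIF}$ TBoxes, the existence of a query interpolant in the form of a finite set of arbitrary existential rules is 2ExpTime-complete.
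2. For TBoxes that hide no role conjunction (Definition 4), the existence of a deductive interpolant and the existence of a query interpolant in $\mathcal{ELHIF}_\bot$ are both 2ExpTime-complete. The condition always holds in $\mathcal{ELI}$ and $\mathcal{ELIF}_\bot$, and whenever only concept names are forgotten.
3. In all these cases, the worst-case size of a smallest interpolant is quadruple exponential.

All lower bounds hold for $\mathcal{ELI}$. Thus the existence of an interpolant has the same complexity as inseparability, although the interpolant itself can be exponentially larger than in $\mathcal{EL}$ or $\mathcal{ALC}$.

Following Lutz and Wolter (2011), we consider an increasing sequence of finite approximations and ask whether it stabilizes. This is a boundedness problem, related to those that arise in query rewriting (Bienvenu, Hansen, Lutz, & Wolter, 2016) and for fixpoint logics (Benedikt, ten Cate, Colcombet, & Vanden Boom, 2015). We reduce it to several instances of a single problem about tree automata, and solve that problem by covering trees with two families of overlapping layers.

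Section 2 introduces the basic notions and Section 3 characterizes the existence of interpolants. Section 4 gives the decision procedure and the matching lower bound. Section 5 determines the size of interpolants, and Section 6 lists open problems. Two auxiliary lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1 Description Logics and Rules

A *role* is a role name $r$ or its inverse $r^-$, where $(r^-)^-=r$. $\mathcal{ELI}$ *concepts* are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$, and $\mathcal{ELI}_\bot$ concepts may also use $\bot$. An $\mathcal{ELHIF}_\bot$ *TBox* is a finite set of concept inclusions (CIs) $C\sqsubseteq D$ between $\mathcal{ELI}_\bot$ concepts, role inclusions (RIs) $r\sqsubseteq s$, and functionality assertions (FAs) $\mathsf{func}(r)$. An $\mathcal{ELIF}_\bot$ TBox has no RIs, and an $\mathcal{ELI}$ TBox has only CIs without $\bot$. The semantics is standard.

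A Horn-$\mathcal{ALCHIF}$ TBox is in *normal form* if its CIs have the forms
$$\top\sqsubseteq A,\qquad A\sqsubseteq\bot,\qquad A_1\sqcap A_2\sqsubseteq B,\qquad A\sqsubseteq\exists r.B,\qquad A\sqsubseteq\forall r.B$$
with concept names $A,A_1,A_2,B$. Every Horn-$\mathcal{ALCHIF}$ TBox, and in particular every $\mathcal{ELHIF}_\bot$ TBox, can be normalized in polynomial time using fresh concept names, such that the original models are exactly the reducts of the new ones (see Jung et al., 2020, also for the full syntax). Normalization affects none of the problems studied here.

Let $\sqsubseteq^*$ be the least preorder on roles that contains $(r,s)$ and $(r^-,s^-)$ for all $r\sqsubseteq s\in\mathcal T$. We assume that *functional roles have no subroles*: if $r\sqsubseteq s\in\mathcal T$, then neither $\mathsf{func}(s)$ nor $\mathsf{func}(s^-)$ is in $\mathcal T$.

A *signature* $\Sigma$ is a finite set of concept and role names. A $\Sigma$-role is a role name from $\Sigma$ or its inverse, and in a $\Sigma$-*interpretation* all symbols outside $\Sigma$ are empty. An *ABox* is a finite non-empty set of assertions $\top(a)$, $A(a)$, and $r(a,b)$. Distinct individuals denote distinct elements. Consistency and certain answers to CQs are defined as usual.

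A *rule* is a sentence $\forall\mathbf x(\varphi\to\psi)$, where $\mathbf x$ is non-empty, $\varphi$ is a possibly empty conjunction of atoms $A(x)$ and $r(x,y)$ over $\mathbf x$, and $\psi$ is a CQ with answer variables from $\mathbf x$, an equality between variables from $\mathbf x$, or $\bot$. TBoxes in normal form and $\mathcal{ELHIF}_\bot$ TBoxes can be read as sets of rules.

### 2.2 Query Interpolants and Deductive Interpolants

**Definition 1.** Let $\mathcal T$ be a Horn-$\mathcal{ALCHIF}$ TBox and $\Sigma$ a signature.

- A *query interpolant* of $\mathcal T$ for $\Sigma$ is a finite set $\mathcal R$ of $\Sigma$-rules such that the same $\Sigma$-ABoxes are consistent with $\mathcal R$ and with $\mathcal T$, and on these ABoxes every $\Sigma$-CQ has the same certain answers under $\mathcal R$ and under $\mathcal T$.
- A *deductive interpolant* of $\mathcal T$ for $\Sigma$ is an $\mathcal{ELHIF}_\bot$ TBox over $\Sigma$ that entails the same $\mathcal{ELI}_\bot$ CIs, RIs, and FAs over $\Sigma$ as $\mathcal T$.

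In the terminology of Jung et al. (2020), the first condition is $(\Sigma,\Sigma)$-CQ inseparability together with mutual inconsistency entailment. It has the following reformulation, proved in the appendix.

**Lemma 2.** *A finite set of $\Sigma$-rules is a query interpolant of $\mathcal T$ for $\Sigma$ iff it entails the same $\Sigma$-rules as $\mathcal T$.*

By compactness, a query interpolant therefore exists iff the set of $\Sigma$-rules entailed by $\mathcal T$ is equivalent to a first-order sentence.

**Example 3.** Let $\Sigma=\{A,B,r\}$. The TBox $\{A\sqsubseteq\exists h.B\}$ has the query interpolant $A(x)\to\exists y\,B(y)$, but none in $\mathcal{ELHIF}_\bot$. The TBox $\{A\sqsubseteq\exists h.X,\ X\sqsubseteq\exists r.X\}$ has the empty deductive interpolant. It has no query interpolant, since $A$ implies that $r$-paths of all lengths exist somewhere. If we add the CI $A\sqsubseteq\exists r^-.A$, then this CI alone is a query interpolant, although it does not produce an infinite forward path. The last effect is the one observed by Jung et al. (2020).

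For a role $r$, let $\mathsf{sup}(r)$ be the set of $\Sigma$-roles $s$ with $r\sqsubseteq^*s$. An *edge label* is a non-empty set of the form $\mathsf{sup}(r)$.

**Definition 4.** $\mathcal T$ *hides no role conjunction* from $\Sigma$ if every edge label equals $\mathsf{sup}(s)$ for some $\Sigma$-role $s$.

This holds, for example, if all roles on left-hand sides of RIs are $\Sigma$-roles. We need the condition only when the interpolant must be a DL TBox. To see what it excludes, take $\{A\sqsubseteq\exists h.A,\ h\sqsubseteq s_1,\ h\sqsubseteq s_2\}$ and forget $h$. This TBox entails $A\sqcap C\sqsubseteq\exists s_1.\exists s_2^-.C$ for every $C$. A single rule implies all these CIs, but they do not follow from the $\mathcal{ELI}$ concepts over $\Sigma$ that subsume $A$. (For the same reason, the type-by-type simulation test in Section 5 of Jung et al., 2020, does not appear to cover such TBoxes. From that section we use only the lower bound for $\mathcal{ELI}$.)

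### 2.3 Types and Universal Models

Until the end of Section 4.2, fix a TBox $\mathcal T$ in normal form and a signature $\Sigma$, and let $\ell=|\mathcal T|+|\Sigma|$. We consider only symbols from $\mathcal T$ and $\Sigma$. We assume that $\mathcal T$ is satisfiable, as otherwise $\{\top\sqsubseteq\bot\}$ is an interpolant of both kinds. Sets of concept names are identified with their conjunctions. The concept $\exists u.C$ holds everywhere if $C$ is non-empty, and nowhere otherwise.

The *closure* of a set $x$ of concept names is $\{A\mid\mathcal T\models x\sqsubseteq A\}$. A *type* is a set that equals its closure and is satisfiable w.r.t. $\mathcal T$. Let $\mathsf{TP}$ be the set of types, $N=|\mathsf{TP}|\le2^\ell$, and $t_\top$ the closure of $\emptyset$. We write $t\rightsquigarrow_rt'$ if $t'$ is maximal with $\mathcal T\models t\sqsubseteq\exists r.t'$. A type $t$ *yields* a type $t'$ if $\mathcal T\models t\sqsubseteq\exists u.t'$. Types and these relations can be computed in exponential time (Tobies, 2001).

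For a $\Sigma$-role $r$ and a set $x$ of concept names, let $r[x]$ be the set of all $B$ such that, for some $A\in x$, either $A\sqsubseteq\forall s.B\in\mathcal T$ with $r\sqsubseteq^*s$, or both $A\sqsubseteq\exists r.B$ and $\mathsf{func}(r)$ are in $\mathcal T$. Clearly $\mathcal T\models\exists r^-.x\sqsubseteq r[x]$.

Let $\mathsf{RA}$ consist of the FAs in $\mathcal T$ for $\Sigma$-roles and the RIs $r\sqsubseteq s$ for distinct $\Sigma$-roles with $r\sqsubseteq^*s$. A $\Sigma$-interpretation $\mathcal I$ is *role-closed* if it satisfies $\mathsf{RA}$. A map $\tau$ from $\Delta^{\mathcal I}$ to sets of concept names is a *typing* of $\mathcal I$ if the following holds at every element $d$:

**(T)** $\tau(d)$ is a type, it contains every $A$ with $d\in A^{\mathcal I}$, and $r[\tau(e)]\subseteq\tau(d)$ whenever $(e,d)\in r^{\mathcal I}$.

The next construction is the usual universal model, with a typing as a parameter. Let $\tau$ be a typing of a role-closed $\mathcal I$. The elements of $\mathcal J(\mathcal I,\tau)$ are the *paths* $d\,r_1t_1\cdots r_it_i$ with $i\ge0$ such that $d\in\Delta^{\mathcal I}$ and, setting $t_0=\tau(d)$:

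- $t_{j-1}\rightsquigarrow_{r_j}t_j$ for $1\le j\le i$;
- if $\mathsf{func}(r_1)\in\mathcal T$, then $d$ has no $r_1$-successor in $\mathcal I$;
- if $j>1$ and $\mathsf{func}(r_j)\in\mathcal T$, then $r_{j-1}\ne r_j^-$.

Such a path has *length* $i$ and satisfies exactly the concept names in its *last type* $t_i$. Roles are interpreted minimally such that, whenever $r\sqsubseteq^*s$, the role $s$ contains $r^{\mathcal I}$ and all pairs $(p,p\,r\,t)$ of paths.

**Lemma 5.** *$\mathcal J(\mathcal I,\tau)$ is a model of $\mathcal T$.*

The proof is in the appendix. We write $\mathcal J^\Sigma(\mathcal I,\tau)$ for the $\Sigma$-reduct of $\mathcal J(\mathcal I,\tau)$ restricted to the elements that are reachable from $\Delta^{\mathcal I}$ along $\Sigma$-roles. If $\mathcal I$ is a single element without any facts and $\tau$ assigns the type $t$ to it, we write $\mathcal U_t$ and $\mathcal U_t^\Sigma$.

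## 3. Model-Theoretic Characterization

We first define finite approximations of the consequences of $\mathcal T$ and show that interpolants exist exactly when these stabilize. We then show that a failure to stabilize is witnessed by trees of exponential outdegree.

### 3.1 Approximations

For a $\Sigma$-interpretation $\mathcal I$, let $\tau^0_{\mathcal I}(d)$ be the closure of $\{A\mid d\in A^{\mathcal I}\}$, and let $\tau^{i+1}_{\mathcal I}(d)$ be the closure of the union of $\tau^i_{\mathcal I}(d)$ and all $r[\tau^i_{\mathcal I}(e)]$ with $(e,d)\in r^{\mathcal I}$. Put $\tau_{\mathcal I}(d)=\bigcup_i\tau^i_{\mathcal I}(d)$. If all these sets are satisfiable, then $\tau_{\mathcal I}$ is a typing. Every homomorphism $g:\mathcal H\to\mathcal I$ satisfies $\tau_{\mathcal H}(x)\subseteq\tau_{\mathcal I}(g(x))$.

A *tree* is a $\Sigma$-interpretation whose domain is a rooted tree, in which roles connect only parents and children, and in which the roles from a node to a child form an edge label. For an edge label $\rho$, we call $e$ a *$\rho$-neighbor* of $d$ if $(d,e)$ is in all roles from $\rho$. The concept $\exists\rho.C$ holds at the elements with a $\rho$-neighbor in $C$. *Tree concepts* are built from $\top$ and the concept names in $\Sigma$ using $\sqcap$ and $\exists\rho$. We identify them with finite trees, so $d\in C^{\mathcal I}$ iff there is a homomorphism from $C$ to $\mathcal I$ that maps the root to $d$.

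Let $\mathsf{tp}(C)$ be the value of $\tau_C$ at the root of $C$. Induction on the stages $\tau^i$ shows that $\mathcal T\models C\sqsubseteq\mathsf{tp}(C)$, and that for role-closed $\mathcal I$,
$$\text{every }d\in\Delta^{\mathcal I}\text{ satisfies a tree concept }C\text{ with }\mathsf{tp}(C)=\tau_{\mathcal I}(d).\tag{1}$$
For (1), use conjunctions for the closure steps and $\exists\,\mathsf{sup}(r^-).C'$ for the steps $r[\cdot]$.

A *demand* of a type $t$ is a pair $(\mathsf{sup}(r),t')$ with $t\rightsquigarrow_rt'$ and $\mathsf{sup}(r)\ne\emptyset$. Define
$$D_t^0=t\cap\Sigma,\qquad D_t^{n+1}=D_t^0\sqcap\mathop{\sqcap}_{(\rho,t')\text{ demand of }t}\exists\rho.D_{t'}^n,$$
and let $D_t^\omega$ denote the intersection of all $D_t^n$. By induction on $n$, we have $\mathcal T\models t\sqsubseteq D_t^n$, and $D_{t'}^{n'}$ implies $D_t^n$ whenever $t\subseteq t'$ and $n\le n'$.

For $n\ge1$, and with $C$ ranging over the tree concepts with at most $n$ nodes, let
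$$\begin{aligned}
\mathcal O_n&=\mathsf{RA}\cup\{C\sqsubseteq\bot\mid\mathsf{tp}(C)\notin\mathsf{TP}\}\cup\{C\sqsubseteq D^n_{\mathsf{tp}(C)}\mid\mathsf{tp}(C)\in\mathsf{TP}\},\\
\mathcal B_n&=\{C\sqsubseteq\exists u.D_t^n\mid\mathsf{tp}(C)\text{ is a type that yields }t\}.
\end{aligned}$$
These are finite sets of $\Sigma$-rules entailed by $\mathcal T$, and they become stronger as $n$ grows. Their unions over all $n$ are $\mathcal O_\omega$ and $\mathcal B_\omega$. If $\mathcal T$ hides no role conjunction, then $\mathcal O_n$ is an $\mathcal{ELHIF}_\bot$ TBox, because $\exists\,\mathsf{sup}(s).C$ is equivalent to $\exists s.C$ under $\mathsf{RA}$. If $\mathcal T$ stems from an $\mathcal{ELI}$ TBox, then $\mathcal O_n$ is an $\mathcal{ELI}$ TBox. Note that $\mathcal O_n$ holds in a $\Sigma$-interpretation iff it holds in all of its connected components.

We use the following terminology for a role-closed $\mathcal I$.

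- $\mathcal I$ is *closed* if it satisfies $\mathcal O_\omega$. An element $d$ is a *defect* if $\tau_{\mathcal I}(d)$ is not a type or $d$ does not satisfy $D^\omega_{\tau_{\mathcal I}(d)}$. By (1) and monotonicity, $\mathcal I$ is closed iff it has no defect.
- $\mathcal I$ *$n$-triggers* $t$ if some tree concept $C$ with at most $n$ nodes is non-empty in $\mathcal I$ and $\mathsf{tp}(C)$ is a type that yields $t$. It *triggers* $t$ if it does so for some $n$. By (1), a closed $\mathcal I$ triggers $t$ iff some $\tau_{\mathcal I}(d)$ yields $t$.
- $\mathcal I$ *omits* $t$ if $D_t^n$ is empty in $\mathcal I$ for some $n$. Thus $\mathcal I$ violates $\mathcal B_\omega$ iff there is a type that it both triggers and omits.

**Lemma 6.** *Let $\tau$ be a typing of a role-closed $\mathcal H$, and let $g:\mathcal H\to\mathcal I$ be a homomorphism such that $g(d)$ satisfies $D^\omega_{\tau(d)}$ for all $d$. For every $n$, the map $g$ extends to a homomorphism on the paths of length at most $n$ in $\mathcal J^\Sigma(\mathcal H,\tau)$. If $\mathcal I$ omits no type yielded by some $\tau(d)$, the same holds for the whole $\Sigma$-reduct of $\mathcal J(\mathcal H,\tau)$.*

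*Proof.* By induction on $i\le n$, we map each path of length $i$ with last type $t$ to an instance of $D_t^{n-i}$. This preserves the concept names in $\Sigma$. For $i=0$ we use $g$. Since $\mathcal H$ is role-closed, there are no new $\Sigma$-edges between its elements.

Consider a path $p\,r\,t'$ of length $i+1$. If $\mathsf{sup}(r)\neq\emptyset$, then $(\mathsf{sup}(r),t')$ is a demand of the last type of $p$, so $g(p)$ has a $\mathsf{sup}(r)$-neighbor in $D_{t'}^{n-i-1}$, which we choose. The case $\mathsf{sup}(r)=\emptyset$ occurs only for the second claim. Then no edge to $p$ has to be preserved. The type $t'$ is yielded by some $\tau(d)$, so we can choose any instance of $D_{t'}^{n-i-1}$. ∎

**Proposition 7.** *$\mathcal O_\omega\cup\mathcal B_\omega$ entails all $\Sigma$-rules entailed by $\mathcal T$. Moreover, $\mathcal O_\omega$ entails all $\mathcal{ELI}_\bot$ CIs, RIs, and FAs over $\Sigma$ entailed by $\mathcal T$.*

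*Proof.* Let $\mathcal I$ be closed, and suppose that the body of a $\Sigma$-rule entailed by $\mathcal T$ has a match in $\mathcal I$. This is also a match in $\mathcal J(\mathcal I,\tau_{\mathcal I})$, where the head holds by Lemma 5. So the head is not $\bot$, and if it is an equality, it holds in $\mathcal I$. If it is a CQ and $\mathcal I\models\mathcal B_\omega$, then Lemma 6, applied to the identity, transfers its match to $\mathcal I$. For CIs and RIs the match lies in $\mathcal J^\Sigma(\mathcal I,\tau_{\mathcal I})$, so $\mathcal B_\omega$ is not needed. ∎

Consider the following two conditions.

**(Loc)** $\mathcal O_n\models\mathcal O_\omega$ for some $n$.

**(Glob)** $\mathcal O_\omega\cup\mathcal B_n\models\mathcal B_\omega$ for some $n$.

**Theorem 8.**

1. *A query interpolant exists iff (Loc) and (Glob) hold. If $n$ witnesses both, then $\mathcal O_n\cup\mathcal B_n$ is one.*
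2. *Let $\mathcal T$ hide no role conjunction. A deductive interpolant exists iff (Loc) holds. A query interpolant in $\mathcal{ELHIF}_\bot$ exists iff (Loc) holds and $\mathcal O_\omega\models\mathcal B_\omega$. In both cases one can take $\mathcal O_n$ for any $n$ that witnesses (Loc).*

*Proof.* All "if" directions follow from Lemma 2 and Proposition 7.

For the converse in Point 1, a query interpolant is equivalent to $\mathcal O_\omega\cup\mathcal B_\omega$. By compactness, $\mathcal O_n\cup\mathcal B_n\models\mathcal O_\omega\cup\mathcal B_\omega$ for some $n$, which gives (Glob). Now let $\mathcal I\models\mathcal O_n$. The disjoint union of $\mathcal I$ with all $\mathcal U_t^\Sigma$ satisfies $\mathcal O_n$. It omits no type, so it also satisfies $\mathcal B_n$. Hence it is closed, and so is $\mathcal I$. This gives (Loc).

In Point 2, a deductive interpolant is equivalent to $\mathcal O_\omega$, and compactness gives (Loc). A query interpolant in $\mathcal{ELHIF}_\bot$ is a deductive interpolant that also entails $\mathcal B_\omega$. ∎

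### 3.2 Tree-Shaped Witnesses

Let $k=\ell+4\ell N$. A *$k$-tree* is a tree whose domain is a prefix-closed subset of $\{1,\dots,k\}^*$.

**Lemma 9.** *Let $\mathcal I$ be role-closed, $d_0\in\Delta^{\mathcal I}$, and $n\ge1$. There are a role-closed tree $\mathcal H$ of outdegree at most $\ell+2\ell N$ and a homomorphism $g:\mathcal H\to\mathcal I$ that maps the root to $d_0$ such that, for all nodes $x$:*

1. *$\tau_{\mathcal H}(x)=\tau_{\mathcal I}(g(x))$;*
2. *$x$ satisfies $D_t^j$ iff $g(x)$ does, for all types $t$ and $j\le n$.*

*Proof.* At every $d\in\Delta^{\mathcal I}$ we select at most $\ell+2\ell N$ pairs $(\rho,e)$, where $e$ is a $\rho$-neighbor of $d$.

- For every concept name that occurs in some $r[\tau^i_{\mathcal I}(e)]$ with $(e,d)\in r^{\mathcal I}$, choose such $r,e,i$ with $i$ minimal and select $(\mathsf{sup}(r^-),e)$.
- For every type $t$ and every edge label $\rho$ such that $d$ has a $\rho$-neighbor, select $(\rho,e)$ for a $\rho$-neighbor $e$ that satisfies as many of $D_t^0,\dots,D_t^n$ as possible.

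The nodes of $\mathcal H$ are the sequences $d_0\rho_1d_1\cdots\rho_id_i$ in which each $(\rho_{j+1},d_{j+1})$ is selected at $d_j$ and, for $j\geq1$, differs from $(\rho_j^-,d_{j-1})$. Here $\rho^-=\{r^-\mid r\in\rho\}$. Such a node is mapped to $d_i$, satisfies the same concept names as $d_i$, and is reached from its parent by the edge label $\rho_i$.

The neighbors of a node $x$ correspond to pairwise distinct pairs $(\rho,e)$, and these include all pairs selected at $g(x)$. Point 1 follows by induction on the stages, and Point 2 by induction on $j$. Edge labels respect the RIs in $\mathsf{RA}$. A functional role $r$ belongs to no edge label other than $\mathsf{sup}(r)$. So two $r$-successors of $x$ would correspond to the same pair, and the FAs hold as well. ∎

Let $K\subseteq\mathsf{TP}$ and $t\in\mathsf{TP}$. A $k$-tree is *$(n,K,t)$-good* if it satisfies $\mathcal O_n$, it $n$-triggers only types in $K$, and its root satisfies $D_t^n$. This condition becomes stronger as $n$ grows. Let $\mathsf{Def}$ be the class of role-closed $k$-trees whose root is a defect.

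**Proposition 10.** *$\mathcal O_n\not\models\mathcal O_\omega$ iff $\mathsf{Def}$ contains an $(n,\mathsf{TP},t_\top)$-good tree.*

*Proof.* Since $\top\sqsubseteq D^n_{t_\top}$ is in $\mathcal O_n$, being $(n,\mathsf{TP},t_\top)$-good just means satisfying $\mathcal O_n$. So "if" is clear. Conversely, let $\mathcal I\models\mathcal O_n$ have a defect $d_0$, and apply Lemma 9. The tree $\mathcal H$ satisfies $\mathcal O_n$, because $g$ preserves the left-hand sides and, by Point 2, reflects the right-hand sides. Its root is a defect by Point 1 and because $g$ preserves all $D^j_t$. ∎

For (Glob) we need witnesses of a special form. A $k$-tree is *canonical* if it is isomorphic, as an interpretation, to $\mathcal J^\Sigma(\mathcal H,\tau)$ for some finite role-closed tree $\mathcal H$ and typing $\tau$. Its root may be any element. Canonical trees are closed by Lemma 5. Let $\mathsf{Om}_t$ be the class of canonical trees that omit $t$, and let $\mathsf{Om}^+_t$ consist of those members of $\mathsf{Om}_t$ that trigger $t$.

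**Lemma 11.** *Let $\mathcal I$ be closed, $d_0\in\Delta^{\mathcal I}$, and $n\geq1$. There is a canonical tree $\mathcal I'$ such that*

1. *every finite part of $\mathcal I'$ has a homomorphism to $\mathcal I$;*
2. *$\mathcal I'$ triggers all types yielded by $\tau_{\mathcal I}(d_0)$;*
3. *the root of $\mathcal I'$ satisfies every $D_t^n$ that $d_0$ satisfies.*

*Proof.* Take the tree from Lemma 9. Choose a finite initial part $\mathcal H$ of it whose root still has the value $\tau_{\mathcal I}(d_0)$ under $\tau_{\mathcal H}$ and still satisfies the required $D_t^n$. Since $\tau_{\mathcal H}(x)\subseteq\tau_{\mathcal I}(g(x))$ and $\mathcal I$ has no defect, $\tau_{\mathcal H}$ is a typing and Lemma 6 applies. So $\mathcal I'=\mathcal J^\Sigma(\mathcal H,\tau_{\mathcal H})$ is as required. Its outdegree is at most $k$, since at most $2\ell N$ children are added to each node. ∎

**Proposition 12.** *$\mathcal O_\omega\not\models\mathcal B_\omega$ iff some $\mathsf{Om}_t^+$ is non-empty. Moreover, $\mathcal O_\omega\cup\mathcal B_n\not\models\mathcal B_\omega$ iff there are $t\in\mathsf{TP}$ and $K\subseteq\mathsf{TP}$ such that*

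- *(a) $\mathsf{Om}_t^+$ contains an $(n,K,t_\top)$-good tree, and*
- *(b) for every $t'\in K$, the class $\mathsf{Om}_t$ contains an $(n,K,t')$-good tree.*

*Proof.* Every member of $\mathsf{Om}_t^+$ is closed and violates $\mathcal B_\omega$. Conversely, let a closed $\mathcal I$ trigger and omit $t$. By Point 1 of Lemma 11, every tree that the lemma produces from $\mathcal I$ omits $t$. Choosing $d_0$ such that $\tau_{\mathcal I}(d_0)$ yields $t$, we get a member of $\mathsf{Om}^+_t$. This proves the first claim.

Suppose that in addition $\mathcal I\models\mathcal B_n$, and let $K$ be the set of types that $\mathcal I$ $n$-triggers. Again by Point 1, the trees produced from $\mathcal I$ $n$-trigger only types in $K$. This gives (a). For $t'\in K$, the concept $D_{t'}^n$ has an instance in $\mathcal I$, and choosing it as $d_0$ gives (b).

Finally, assume (a) and (b) and take the disjoint union of one tree for each requirement. It is closed. It satisfies $\mathcal B_n$, because it $n$-triggers only types $t'\in K$ and contains an instance of $D^n_{t'}$ for each of them. It triggers $t$, and it omits $t$ because there are only finitely many components. ∎

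Omitting $t$ is stronger than having no instance of $D_t^\omega$, as the backward path in Example 3 shows. On canonical trees the difference can be confined to the finitely many $\mathcal U_{t'}^\Sigma$. The next lemma adapts the case distinction by which Jung et al. (2020, Section 3.2) separate unbounded from bounded homomorphisms.

**Lemma 13.** *Let $\tau$ be a typing of a finite role-closed tree $\mathcal H$. Then $\mathcal J^\Sigma(\mathcal H,\tau)$ omits $t$ iff it has no instance of $D_t^\omega$ and $\mathcal U^\Sigma_{\tau(d)}$ omits $t$ for every $d\in\Delta^{\mathcal H}$.*

*Proof.* "$\Rightarrow$". The first condition is immediate. By Lemma 5, $d$ satisfies $D^\omega_{\tau(d)}$. So by Lemma 6, every finite part of $\mathcal U^\Sigma_{\tau(d)}$ maps homomorphically to $\mathcal J^\Sigma(\mathcal H,\tau)$, which gives the second.

"$\Leftarrow$". Suppose that every $D_t^j$ has an instance $p_j$. If some path occurs infinitely often among the $p_j$, it satisfies $D_t^\omega$. Otherwise the lengths of the $p_j$ tend to infinity, as there are only finitely many paths of each length. Infinitely many $p_j$ start at the same $d$. Given $i$, choose one of these with $j\ge i$ and length greater than $i$. Its ball of radius $i$ consists of paths that start at $d$, and these form a subinterpretation of a copy of $\mathcal U^\Sigma_{\tau(d)}$. So $\mathcal U^\Sigma_{\tau(d)}$ has an instance of $D^i_t$ for every $i$. ∎

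## 4. Decidability and Complexity

This section proves our main result.

**Theorem 14.** *For Horn-$\mathcal{ALCHIF}$ TBoxes $\mathcal T$ in which functional roles have no subroles, and signatures $\Sigma$, the following problems are 2ExpTime-complete:*

1. *existence of a query interpolant;*
2. *existence of a deductive interpolant, if $\mathcal T$ hides no role conjunction from $\Sigma$;*
3. *existence of a query interpolant in $\mathcal{ELHIF}_\bot$, under the same assumption.*

*All three are 2ExpTime-hard for $\mathcal{ELI}$ TBoxes. In each case, an interpolant can be computed in quadruple exponential time if one exists.*

By Propositions 10 and 12, we have to decide whether certain classes of trees contain good trees for every $n$. We first solve an abstract version of this problem.

### 4.1 Local Solvability

In this subsection, a tree is a non-empty prefix-closed subset of $\{1,\dots,k\}^*$ labeled with letters from a finite alphabet $\Theta$. A *nondeterministic parity tree automaton* (NPTA) has transitions $(q,a,q_1,\dots,q_k)$, where each $q_i$ is a state or indicates that the $i$-th child is absent. A run is accepting if, on each infinite branch, the largest priority that occurs infinitely often is even.

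The *neighborhood* of a node lists the labels of the node, its parent, and its $k$ children, and indicates which of them are absent. A *constraint* consists of a finite set $\Gamma$ and a set of allowed neighborhoods over $\Theta\times\Gamma$. An *annotation* of a tree maps its nodes to $\Gamma$. It is *valid* at a node if the resulting neighborhood is allowed. A tree is *$m$-locally solvable* if for every set $X$ of nodes of diameter at most $m$, some annotation is valid at all nodes in $X$.

**Theorem 15.** *Let $\mathfrak A$ be an NPTA with $s$ states and priorities in $\{0,\dots,c\}$, where $c\geq1$. Fix a constraint, and let $z=s+c+|\Theta|+|\Gamma|$. There is a number $M$, polynomial in $z$, such that the following are equivalent:*

1. *for every $m$, the automaton $\mathfrak A$ accepts an $m$-locally solvable tree;*
2. *$\mathfrak A$ accepts a $4M$-locally solvable tree.*

*Whether they hold can be decided in time $z^{O(kc)}$.*

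Local solvability refers to infinitely many annotations. We replace them with two, using the covering that shows that trees have asymptotic dimension one (see Bell & Dranishnikov, 2008). A *layering* of a tree marks some nodes with $0$ or $1$ and provides annotations $\alpha_0,\alpha_1$ such that

- the root is marked $0$, and the marks alternate along every branch;
- $\alpha_i$ is valid at every node that is not marked $i$ and has no child marked $i$.

It has *gaps greater than $g$* if every marked node has distance greater than $g$ from its marked proper descendants. It is *$M$-regular* if the marked nodes are exactly those whose depth is a multiple of $M$.

**Lemma 16.** *Every $4M$-locally solvable tree has an $M$-regular layering. Every tree that has a layering with gaps greater than $m+2$ is $m$-locally solvable.*

*Proof.* Mark the nodes of depth $jM$ with $j\bmod2$. The *window* of a marked node consists of the node and its descendants at distance less than $2M$. The windows of the nodes marked $0$ partition the tree. So do the windows of the nodes marked $1$, together with one extra window containing the nodes of depth less than $M$. Every window has diameter less than $4M$. On each window of the $i$-th partition, let $\alpha_i$ agree with an annotation that is valid on that window. If a node is not marked $i$ and has no child marked $i$, then its parent and children lie in its own window, so $\alpha_i$ is valid there.

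For the second claim, let $X$ have diameter at most $m$, and suppose that neither $\alpha_i$ is valid on all of $X$. Then there are nodes $x_0,x_1$, marked $0$ and $1$, at distance at most $m+2$. Consider the two paths from their lowest common ancestor to $x_0$ and to $x_1$. By alternation, the first marked nodes on these paths carry the same mark. So one of the paths contains both marks, which contradicts the assumption on gaps. ∎

The next lemma stretches all gaps simultaneously.

**Lemma 17.** *Let $\mathfrak B$ be an NPTA with $s'$ states and priorities in $\{0,\dots,c\}$ that accepts only trees with a layering. Let $M=s'(c+1)+1$. If $\mathfrak B$ accepts a tree with an $M$-regular layering, then for every $g$ it accepts a tree whose layering has gaps greater than $g$.*

*Proof.* Fix an accepting run and a marked node $x$. The *block* of $x$ consists of $x$ and its descendants at distance at most $M$. Those at distance exactly $M$ are its *ports*. *Decorate* each node $y$ of the block with its state and the largest priority on the path from $x$ to $y$. Let $P$ be the set of decorations of ports.

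A *fragment* is a finite decorated tree with two kinds of nodes. A port is a leaf with a decoration from $P$. Every other node carries an unmarked letter, which forms a transition of $\mathfrak B$ together with its state and the states of its children. The second component of a child's decoration is the maximum of that of its parent and the priority of the child's state.

Let $S_j$ be the set of root decorations of fragments in which all ports have depth at least $j$. Then $S_0\supseteq S_1\supseteq\cdots$. Moreover, $S_{j+1}$ consists of the decorations that admit a transition with an unmarked letter all of whose children are decorated from $S_j$. So $S_{j+1}$ depends only on $S_j$. Since there are $M-1$ decorations, $S_{M-1}\subseteq S_g$ for all $g$.

Each child of $x$ is the root of a fragment whose ports have depth $M-1$. Replace it with a fragment that has the same root decoration and whose ports have depth at least $g$. Call the result the *new block* of $x$. Assign to each of its ports a port of the old block with the same decoration.

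Now build a tree from the top down. Start with the new block of the root, and repeatedly replace each port with the new block of the old port assigned to it. This gives a run of $\mathfrak B$ on a tree with gaps greater than $g$. An infinite branch crosses infinitely many new blocks, since they are finite. These blocks belong to consecutive marked nodes on a branch of the old tree, and between corresponding marked nodes both branches have the same largest priority. So the new run is accepting. ∎

*Proof of Theorem 15.* Let $\mathfrak B$ accept the trees from $L(\mathfrak A)$ equipped with a layering. Its states store a state of $\mathfrak A$, the last mark seen, and the extended letters of the current node and its parent. The transitions can then check the conditions on layerings. So $\mathfrak B$ has a number of states polynomial in $z$, and it has the priorities of $\mathfrak A$. Take $M$ from Lemma 17, and consider the statement

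3. $\mathfrak B$ accepts a tree with an $M$-regular layering.

Trivially, 1 implies 2. By Lemma 16, 2 implies 3, and by Lemmas 17 and 16, 3 implies 1. To decide 3, add a counter modulo $M$ to the states of $\mathfrak B$ and test for non-emptiness. This is a parity game with $z^{O(k)}$ positions and $c+1$ priorities, which can be solved in time $z^{O(kc)}$. ∎

### 4.2 Automata Construction

We represent a $k$-tree by labeling every node with its concept names and with the edge label from its parent. For $K\subseteq\mathsf{TP}$ and $t\in\mathsf{TP}$, we define a constraint $\mathfrak c(K,t)$. An annotation assigns to each node $d$ a set $\tau(d)$ of concept names and a set $\sigma(d)$ of types. It is valid at $d$ if

- **(C1)** Condition (T) holds at $d$, and $\tau(d)$ yields only types in $K$;
- **(C2)** $\tau(d)\in\sigma(d)$, and $t\in\sigma(d)$ if $d$ is the root;
- **(C3)** for every $t_1\in\sigma(d)$, the node $d$ satisfies $D^0_{t_1}$ and, for every demand $(\rho,t_2)$ of $t_1$, it has a $\rho$-neighbor $e$ with $t_2\in\sigma(e)$.

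Let $f(m)=N(k+1)^{m+1}$.

**Lemma 18.** *Let $\mathcal I$ be a role-closed $k$-tree. If $\mathcal I$ is $2n$-locally solvable for $\mathfrak c(K,t)$, then it is $(n,K,t)$-good. If it is $(f(m),K,t)$-good, then it is $m$-locally solvable for $\mathfrak c(K,t)$.*

*Proof.* For the first claim, take a node $d$ and an annotation that is valid on the ball of radius $n$ around $d$. By (C3) and induction on $j$, every node $e$ within distance $n-j$ of $d$ satisfies $D^j_{t_1}$ for all $t_1\in\sigma(e)$. By (C2), $d$ satisfies $D^n_{\tau(d)}$, and also $D^n_t$ if it is the root. Let $d$ satisfy a tree concept $C$ with at most $n$ nodes. The match lies in the ball, so (T) gives $\mathsf{tp}(C)\subseteq\tau(d)$ by induction on the stages. Hence $\mathsf{tp}(C)$ is a type, it yields only types in $K$, and $d$ satisfies $D^n_{\mathsf{tp}(C)}$.

For the second claim, let $n=f(m)$. It suffices to find an annotation that is valid on a given ball $Y$ of radius $m$. Note that $N|Y|\le n$. Let $\mathcal H$ be the restriction of $\mathcal I$ to $Y$, and put $\tau=\tau_{\mathcal H}$ on $Y$ and $\tau(e)=\emptyset$ elsewhere. For $d\in Y$ we have $\tau(d)=\mathsf{tp}(C_d)$, where $C_d$ is $\mathcal H$ rooted at $d$. Since $\mathcal I$ is good, (C1) holds at $d$, and $d$ satisfies $D^n_{\tau(d)}$.

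Define $\sigma_j(e)=\mathsf{TP}$ for all $j$ and all $e\notin Y$. For $d\in Y$, let $\sigma_0(d)$ be the set of types $t_1$ such that $d$ satisfies $D^0_{t_1}$. Let $\sigma_{j+1}(d)$ consist of those $t_1\in\sigma_0(d)$ such that for every demand $(\rho,t_2)$ of $t_1$, some $\rho$-neighbor $e$ of $d$ has $t_2\in\sigma_j(e)$. The sequence decreases and is constant after at most $N|Y|$ steps. So $\sigma=\sigma_n$ satisfies (C3) on $Y$. By induction on $j$, if $d$ satisfies $D^j_{t_1}$, then $t_1\in\sigma_j(d)$. This gives (C2). ∎

Call a class of role-closed $k$-trees *small* if an NPTA for it with double exponentially many states and exponentially many priorities can be constructed in double exponential time, all measured in $\ell$.

**Proposition 19.** *For a small class $L$ and given $K$ and $t$, one can decide in double exponential time whether $L$ contains an $(n,K,t)$-good tree for every $n$. There is a triple exponential number $n^*$ such that this is the case iff $L$ contains an $(n^*,K,t)$-good tree.*

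*Proof.* Apply Theorem 15 to $\mathfrak c(K,t)$. The numbers $z$ and $M$ are double exponential, while $k$ and $c$ are exponential. By Lemma 18, Statement 1 of the theorem holds iff there are good trees for all $n$, and Statement 2 holds if there is a good tree for $n^*=f(4M)$. ∎

It remains to show that our classes are small. A two-way alternating parity automaton with $q$ states on $k$-ary trees can be converted into an equivalent NPTA with $2^{\mathrm{poly}(q,k)}$ states and $\mathrm{poly}(q)$ priorities, in time polynomial in its size and $2^{\mathrm{poly}(q,k)}$ (Vardi, 1998). Absent nodes are represented by a dummy letter. An NPTA can in addition guess an auxiliary labeling over an exponential alphabet and check conditions on neighborhoods, such as $\mathsf{RA}$. A two-way automaton can perform the following tests at a node $d$ of $\mathcal I$, using exponentially many states, all of odd priority.

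- *Is $A\in\tau_{\mathcal I}(d)$?* Accept if $d\in A^{\mathcal I}$. Otherwise, either choose a set of concept names whose closure contains $A$ and test all of them, or choose $(e,d)\in r^{\mathcal I}$ and $B$ with $A\in r[\{B\}]$ and test $B$ at $e$. To test that $\tau_{\mathcal I}(d)$ is unsatisfiable, choose an unsatisfiable set and test all of its members.
- *Does $d$ violate $D_t^\omega$?* Accept if $d$ violates $D_t^0$. Otherwise choose a demand $(\rho,t')$ of $t$ and run the test for $t'$ at all $\rho$-neighbors. This is correct because accepting runs are finite, by König's lemma.

**The class $\mathsf{Def}$.** The root $d$ is a defect iff $\tau_{\mathcal I}(d)$ is unsatisfiable or $d$ violates $D_t^\omega$ for some type $t\subseteq\tau_{\mathcal I}(d)$. So $\mathsf{Def}$ is small.

**Canonical trees.** The automaton guesses which nodes belong to $\mathcal H$ and a type for every node. For every node outside $\mathcal H$, it also guesses the last role of the path and a pointer to the neighbor that represents the preceding path. It checks that $\mathcal H$ is non-empty, finite, and connected, and that every edge not inside $\mathcal H$ carries exactly one pointer. All pointers then lead towards $\mathcal H$. Condition (T) on $\mathcal H$ and the definition of $\mathcal J^\Sigma(\mathcal H,\tau)$ are now conditions on neighborhoods.

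In particular, the class of $k$-trees isomorphic to $\mathcal U^\Sigma_{t'}$, with an arbitrary root, is small. It contains an $(n,\mathsf{TP},t)$-good tree iff $D^n_t$ is non-empty in $\mathcal U^\Sigma_{t'}$. By Proposition 19, we can therefore compute all pairs $t,t'$ such that $\mathcal U^\Sigma_{t'}$ omits $t$. This step takes the place of the mosaic procedure of Jung et al. (2020).

**The classes $\mathsf{Om}_t$ and $\mathsf{Om}_t^+$.** By Lemma 13, it suffices to restrict the types on $\mathcal H$ according to the pairs just computed and to test that all nodes violate $D^\omega_t$. For $\mathsf{Om}^+_t$, the automaton also finds a node $d$ and a type $t'\subseteq\tau_{\mathcal I}(d)$ that yields $t$. So both classes are small.

*Proof of the upper bounds in Theorem 14.* We check the conditions of Theorem 8. Fix one triple exponential $n^*$ that works for all the classes above. By Propositions 10 and 19, (Loc) is decidable in double exponential time, and if it holds, then $n^*$ witnesses it. By Proposition 12, $\mathcal O_\omega\models\mathcal B_\omega$ amounts to $N$ emptiness tests.

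There are $N2^N$ pairs $(t,K)$, and Conditions (a) and (b) of Proposition 12 become stronger as $n$ grows. So (Glob) fails iff a single pair satisfies them for all $n$. For each pair, this takes at most $N+1$ applications of Proposition 19. Moreover, a pair that satisfies the conditions for $n^*$ does so for all $n$. Hence $n^*$ witnesses (Glob) whenever (Glob) holds.

The interpolant is thus $\mathcal O_{n^*}\cup\mathcal B_{n^*}$ or $\mathcal O_{n^*}$. There are $2^{O(\ell n^*)}$ tree concepts with at most $n^*$ nodes, and each $D_t^{n^*}$ has size $2^{O(\ell n^*)}$. So these sets can be written down in quadruple exponential time. ∎

### 4.3 The Lower Bound

Like Lutz and Wolter (2011), we reduce from conservative extensions. We use the following result of Jung et al. (2020, Section 5), which builds on work of Gutiérrez-Basulto, Jung, and Sabellek (2018). Given $\mathcal{ELI}$ TBoxes $\mathcal T_1\subseteq\mathcal T_2$, it is 2ExpTime-hard to decide whether $\mathcal T_2$ is a *conservative extension* of $\mathcal T_1$, that is, whether $\mathcal T_1$ entails every $\mathcal{ELI}$ CI over the signature $\Sigma_1$ of $\mathcal T_1$ that $\mathcal T_2$ entails.

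Take fresh concept names $Y,G$ and a fresh role name $s$, and let $\Sigma=\Sigma_1\cup\{Y,s\}$. Let $\mathcal T_Y$ consist of $Y\sqsubseteq A$ for all concept names $A\in\Sigma$ and $Y\sqsubseteq\exists r.Y$ for all $\Sigma$-roles $r$. The TBox $\mathcal T$ extends $\mathcal T_1\cup\mathcal T_Y$ with
$$Y\sqsubseteq G,\qquad\exists s.G\sqsubseteq G,\qquad\exists r.G\sqsubseteq G,\qquad\exists r^-.G\sqsubseteq G,\qquad G\sqcap C\sqsubseteq D$$
for all role names $r$ in $\mathcal T_2$ and all $C\sqsubseteq D\in\mathcal T_2$. The two claims below complete the proof of Theorem 14.

**Claim 1.** If $\mathcal T_2$ is a conservative extension of $\mathcal T_1$, then $\mathcal T_1\cup\mathcal T_Y$ is both a query interpolant and a deductive interpolant of $\mathcal T$ for $\Sigma$.

Let $\mathcal I$ be a $\Sigma$-interpretation that satisfies $\mathcal T_1\cup\mathcal T_Y$. By Proposition 7, it suffices to show that $\mathcal I$ satisfies the consequences of $\mathcal T$ of the forms $C\sqsubseteq D$ and $C\sqsubseteq\exists u.D$, with $\mathcal{ELI}$ concepts $C,D$ over $\Sigma$. If $Y$ is empty, then $\mathcal I$ is itself a model of $\mathcal T$. Otherwise all inclusions of the second form hold, since an instance of $Y$ satisfies every such $D$.

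For the first form, let $\mathcal I_1$ be the $\Sigma_1$-reduct of $\mathcal I$. By conservativity, it is closed with respect to $\Sigma_1$ and the normal form of $\mathcal T_2$. Take the model $\mathcal J(\mathcal I_1,\tau_{\mathcal I_1})$ of $\mathcal T_2$, interpret $Y$ and $s$ as in $\mathcal I$, and make $G$ true everywhere. The result is a model of $\mathcal T$, so every $d\in C^{\mathcal I}$ satisfies $D$ in it. The match of $D$ uses only elements of $\mathcal J^{\Sigma_1}(\mathcal I_1,\tau_{\mathcal I_1})$. Lemma 6 maps it to $\mathcal I$ while fixing $\Delta^{\mathcal I}$, and hence preserves $Y$ and $s$ too. So $d\in D^{\mathcal I}$.

**Claim 2.** If $\mathcal T_2$ is not a conservative extension of $\mathcal T_1$, then (Loc) fails, so there is no interpolant of either kind.

Let $C\sqsubseteq D$ be a $\Sigma_1$-CI entailed by $\mathcal T_2$, and let $\mathcal I_1$ be a $\Sigma_1$-interpretation that satisfies $\mathcal T_1$ and has an element $e_0$ in $C$ but not in $D$. In a model of $\mathcal T$, the instances of $G$ are closed under the roles of $\mathcal T_2$ and their inverses, and they satisfy $\mathcal T_2$. So $\mathcal T\models C\sqcap\exists s^m.Y\sqsubseteq D$ for all $m$, where $\exists s^m$ abbreviates $m$ nested restrictions.

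Given $n$, let $m=2n+1$, and extend $\mathcal I_1$ with an $s$-path $e_0,e_1,\dots,e_m$. Each new element satisfies all concept names of $\mathcal T_2$ and has a loop for all of its role names. The element $e_m$ also satisfies $Y$ and has an $s$-loop. The resulting interpretation violates the CI above at $e_0$.

It becomes a model of $\mathcal T$ if we remove $Y$ from $e_m$. It also becomes one if we instead delete $\mathcal I_1$ and make $G$ true everywhere. Every ball of radius $n$ misses $e_m$ or misses $\mathcal I_1$. So the interpretation satisfies all $\Sigma$-CIs of role depth at most $n$ that $\mathcal T$ entails, and in particular $\mathcal O_n$. By Proposition 7, it violates $\mathcal O_\omega$. ∎

## 5. The Size of Interpolants

We show that the quadruple exponential bound in Theorem 14 cannot be improved.

**Theorem 20.** *There are a signature $\Sigma$ and $\mathcal{ELI}$ TBoxes $\mathcal T_n$, $n\geq1$, of size polynomial in $n$ such that*

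1. *some $\mathcal{ELI}$ TBox is both a query interpolant and a deductive interpolant of $\mathcal T_n$ for $\Sigma$;*
2. *every query interpolant and every deductive interpolant of $\mathcal T_n$ for $\Sigma$ contains at least $2^{2^{2^{2^n}}}$ statements.*

We force one statement for every way of labeling the leaves of a binary tree, as Nikitina and Rudolph (2014) do for $\mathcal{EL}$. Their trees have exponential depth. We reach double exponential depth with a counter that has exponentially many bits, a device known from $\mathcal{ALC}$ (Ghilardi, Lutz, & Wolter, 2006). The difficulty is to check such a counter without disjunction. We do so by demanding an infinite tree that comes for free as soon as the counter makes an error, where errors are detected by looking back along an inverse role.

**Legal words.** Let $W=2^n$ and $\Lambda=\{\#\}\cup\{0,1\}^2$. For $a=(b,c)$, put $\mathsf{bit}(a)=b$ and $\mathsf{carry}(a)=c$, and let $\mathsf{carry}(\#)=1$. A triple $(x,y,z)\in\Lambda^3$ is *legal* if

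- $x=z=\#$ and $\mathsf{carry}(y)=0$, or
- $x,z\ne\#$ and $\mathsf{bit}(x)+\mathsf{carry}(y)=\mathsf{bit}(z)+2\,\mathsf{carry}(z)$.

A word $w_0\cdots w_j$ is *legal* if $w_0=\#$ and $(w_{i-W},w_{i-1},w_i)$ is legal for $W\le i\le j$.

Divide a legal word into blocks of length $W$. All complete blocks have $\#$ at the same positions. The letters after the last $\#$ of a block spell a binary number, least significant bit first. In every block that is neither the first nor the last, this number exceeds the previous one by one. So there is a bound $b$ on the length of legal words. Starting with $\#(0,0)^{W-1}$ and counting until the overflow, we obtain a legal word with $2^{W-1}+1$ complete blocks. In particular, there is a legal word $v_0\cdots v_{h+1}$ with $h=2^W$.

**The TBox.** The signature $\Sigma$ consists of a role name $r$ and the concept names $S,Z,L_0,L_1,B_0,B_1$ and $A_a,P_a$ for $a\in\Lambda$. The concept names $G$ and $X_a$ are forgotten. Let $E_x=\exists(r^-)^W.A_x$. Let $E$ be the conjunction of all $E_x$, and $E_{-x}$ the conjunction of all $E_{x'}$ with $x'\ne x$. We first define a TBox $\mathcal T_n^*$ of exponential size:
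$$\begin{aligned}
Z&\sqsubseteq A_a\sqcap E\sqcap\exists r.Z&&\text{for }a\in\Lambda&&(2)\\
A_y&\sqsubseteq\exists r.(A_z\sqcap E_{-x}\sqcap\exists r.Z)&&\text{for illegal }(x,y,z)&&(3)\\
P_a&\sqsubseteq E\sqcap\exists r.(A_z\sqcap E\sqcap\exists r.Z)&&\text{for }z\ne a&&(4)\\
X_a&\sqsubseteq A_a\sqcap E\sqcap\mathop{\sqcap}_{z\in\Lambda}\exists r.X_z&&\text{for }a\in\Lambda&&(5)\\
B_i&\sqsubseteq G&&\text{for }i=0,1&&(6)\\
P_a\sqcap\mathop{\sqcap}_{i=0,1}\exists r.(A_a\sqcap L_i\sqcap G)&\sqsubseteq G&&\text{for }a\in\Lambda&&(7)\\
S\sqcap A_\#\sqcap G&\sqsubseteq X_\#.&&&&(8)
\end{aligned}$$
Let $\mathcal V$ be the $\Sigma$-TBox that consists of (2)–(4).

To obtain $\mathcal T_n$, take for each $x\in\Lambda$ separate fresh concept names $F_i,\bar F_i$ with $i<n$. Replace $E_x$ with $\exists r^-.(\bar F_0\sqcap\dots\sqcap\bar F_{n-1})$ and add, for all $i<n$ and $j<i$,
$$\begin{gathered}
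\exists r.(F_0\sqcap\dots\sqcap F_{i-1}\sqcap\bar F_i)\sqsubseteq\bar F_0\sqcap\dots\sqcap\bar F_{i-1}\sqcap F_i,\qquad F_0\sqcap\dots\sqcap F_{n-1}\sqsubseteq A_x,\\
\exists r.(\bar F_j\sqcap F_i)\sqsubseteq F_i,\qquad\exists r.(\bar F_j\sqcap\bar F_i)\sqsubseteq\bar F_i.
\end{gathered}$$

By the *chase* we mean the result of applying every CI once to every element that satisfies its left-hand side, with fresh elements for all existential restrictions. In a chase with $\mathcal T_n^*$ or $\mathcal V$, each occurrence of $E_x$ creates a *chain* of $W$ elements. The first $W-1$ of them never satisfy a concept name, and the last satisfies only $A_x$. So only (3) is ever applied on a chain. Consequently, the only $r$-predecessor of a chain element is the next one, and the last has none.

Writing the numbers $0,\dots,W-1$ along the chains therefore turns any chase with $\mathcal T_n^*$ into a model of $\mathcal T_n$. Applied to rule bodies, this shows that $\mathcal T_n^*$ entails all $\Sigma$-rules that $\mathcal T_n$ entails. Since also $\mathcal T_n\models\mathcal T^*_n$, both TBoxes have the same interpolants, and we work with $\mathcal T_n^*$.

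The *$G$-trees* are the concepts $B_0$ and $B_1$ and, inductively,
$$P_a\sqcap\exists r.(A_a\sqcap L_0\sqcap C_0)\sqcap\exists r.(A_a\sqcap L_1\sqcap C_1)$$
for $a\in\Lambda$ and $G$-trees $C_0,C_1$. Let $X_a^0=A_a\sqcap E$ and $X_a^{j+1}=X_a^0\sqcap\mathop{\sqcap}_z\exists r.X_z^j$. These are $\Sigma$-concepts, and $\mathcal T^*_n\models S\sqcap A_\#\sqcap C\sqsubseteq X_\#^j$ for all $G$-trees $C$ and all $j$.

*Proof of Point 1.* Let $\mathcal O$ consist of $\mathcal V$ and the CIs $S\sqcap A_\#\sqcap C\sqsubseteq X_\#^b$ for all $G$-trees $C$ of depth at most $b$. Then $\mathcal T_n^*\models\mathcal O$, so it suffices to show that every model $\mathcal I$ of $\mathcal O$ expands to a model of $\mathcal T_n^*$. Interpret $G$ as the union of the extensions of all $G$-trees, and the $X_a$ as the greatest sets that satisfy (5). Only (8) has to be verified.

By (2), every instance of $Z$ is in all $X_a$. Hence
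$$\text{every instance of }A_z\sqcap E\sqcap\exists r.Z\text{ is in }X_z.\tag{9}$$
A *trace* is an $r$-path $d_0\cdots d_i$ together with a legal word $w=w_0\cdots w_i$ such that each $d_j$ satisfies $A_{w_j}\sqcap E$. Suppose that $wz$ is not legal. Then $i+1\ge W$, and $(x,w_i,z)$ is illegal for $x=w_{i+1-W}$. By (3), $d_i$ has an $r$-successor in $A_z\sqcap E_{-x}\sqcap\exists r.Z$. It also satisfies $E_x$, since $d_{i+1-W}$ lies $W$ steps behind it. By (9), it is in $X_z$.

Call a set of traces *complete* if, for each of its traces and each $z$ such that $wz$ is legal, it contains an extension of the trace by $z$, or $d_i$ has an $r$-successor in $X_z$. Given a complete set, add the last element $d_i$ of each trace to $X_{w_i}$. By the previous paragraph, this preserves (5). By maximality, each $d_i$ was in $X_{w_i}$ already.

Now let $d_0$ satisfy $S\sqcap A_\#\sqcap C$ for a $G$-tree $C$. We give a complete set that contains the trace $(d_0,\#)$.

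- If $C$ has depth at most $b$, then $d_0$ satisfies $X^b_\#$. Take all traces from $d_0$ in which $d_i$ satisfies $X_{w_i}^{b-i}$. This set is complete because legal words have length at most $b$.
- Otherwise, a longest branch of $C$ provides an $r$-path $d_0\cdots d_b$ and letters $a_0=\#,a_1,\dots,a_{b+1}$ such that each $d_j$ satisfies $A_{a_j}\sqcap P_{a_{j+1}}$, and hence $E$ by (4). Take the initial segments of this path whose word is legal. If $z=a_{i+1}$ and $wz$ is legal, the next segment is in the set. If $z\ne a_{i+1}$, then (4) and (9) provide an $r$-successor in $X_z$.

So $d_0$ is in $X_\#$, as required. ∎

*Proof of Point 2.* For a function $\lambda:\{0,1\}^h\to\{0,1\}$, let $C_\lambda$ be the $G$-tree in which all leaves have depth $h$, the inner nodes of depth $i$ use the letter $v_{i+1}$, and the leaf with address $\pi$ is $B_{\lambda(\pi)}$. Let $\mathcal I_\lambda$ be the chase of $S\sqcap A_\#\sqcap C_\lambda$ with $\mathcal V$. A node of $C_\lambda$ of depth $i$ satisfies $A_{v_i}$ and no other $A_a$.

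**Claim.** No node $d$ of $C_\lambda$ of depth $i$ satisfies $X_{v_i}^{h+1-i}$ in $\mathcal I_\lambda$.

We use downward induction on $i$ and show that $d$ has no $r$-successor in $X_{v_{i+1}}^{h-i}$. The children of $d$ in $C_\lambda$ are excluded by the induction hypothesis. The successors created by (4) do not satisfy $A_{v_{i+1}}$. It remains to consider a successor $e$ created by (3) for an illegal triple $(x,v_i,v_{i+1})$. We show that $e$ does not satisfy $E_x$.

Consider a path of $W$ backward steps from $e$. If it follows a chain attached to $e$, it ends in an element that satisfies only some $A_{x'}$ with $x'\ne x$. If it enters a chain later, it ends in an element without concept names. Otherwise it ends in the node of $C_\lambda$ of depth $i+1-W$ on the branch to $d$. The letter $v_{i+1-W}$ of that node differs from $x$, because $v_0\cdots v_{h+1}$ is legal. This proves the claim.

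Let $\mathcal R$ be an interpolant of either kind, viewed as a set of rules. It entails $S\sqcap A_\#\sqcap C_\lambda\sqsubseteq X_\#^{h+1}$. By the claim, some rule $\varphi\to\psi$ of $\mathcal R$ is violated in $\mathcal I_\lambda$ under some match $g$. Let $\mathcal K$ be the chase of $\varphi$ with $\mathcal V$. Since $\mathcal I_\lambda\models\mathcal V$, the match $g$ extends to a homomorphism from $\mathcal K$ to $\mathcal I_\lambda$.

Suppose that $S\sqcap A_\#\sqcap C$ is empty in $\mathcal K$ for all $G$-trees $C$. Then $\mathcal K$ expands to a model of $\mathcal T_n^*$ in which all $X_a$ are empty. So $\psi$ holds in $\mathcal K$, and therefore in $\mathcal I_\lambda$ under $g$, which is a contradiction. Hence $S\sqcap A_\#\sqcap C$ is non-empty in $\mathcal K$ for some $G$-tree $C$, which we can choose depending only on the rule.

The only instance of $S$ in $\mathcal I_\lambda$ is the root. The only $G$-tree that the root satisfies is $C_\lambda$, because the chase adds none of the concept names $P_a,L_i,B_i$. So $C=C_\lambda$, and each rule of $\mathcal R$ is violated in at most one $\mathcal I_\lambda$. Thus $\mathcal R$ has at least $2^{2^h}$ rules, where $h=2^{2^n}$. ∎

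## 6. Conclusion

For Horn-$\mathcal{ALCHIF}$ without subroles of functional roles, it is 2ExpTime-complete to decide whether symbols can be forgotten by a finite set of rules that preserves consistency and all CQ answers. The same holds for deductive interpolants when no role conjunction is hidden, and in particular for $\mathcal{ELI}$. In both settings, the worst-case size of interpolants is quadruple exponential.

Several cases remain open. One is deductive interpolation in the presence of hidden role conjunctions, where the consequences can require one part of a model to simulate another. A second is to admit nested Horn-$\mathcal{ALCHIF}$ TBoxes as query interpolants, or different signatures for data and queries. An interpolant then need not be entailed by the input, so there is no canonical sequence of candidates. Finally, Theorem 15 does not refer to description logics, and it would be interesting to apply it to frontier-one existential rules.

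## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2

We may take $\mathcal T$ in normal form, so that it is a set of rules. It suffices to show that, for any set $\mathcal S$ of rules, the entailed $\Sigma$-rules and the behavior on $\Sigma$-ABoxes determine each other.

First, $\mathcal S\models\forall\mathbf x(\varphi\to\psi)$ iff one of the following holds for every ABox obtained from $\varphi$ by identifying variables in $\mathbf x$ and reading them as individuals: the ABox is inconsistent with $\mathcal S$; or $\psi$ equates two identified variables; or $\psi$ is a CQ and the corresponding tuple is a certain answer.

Conversely, let $\varphi$ be an ABox read as a conjunction of atoms, and let $\delta$ be the disjunction of all equalities between its distinct variables, which is $\bot$ if there are none. The ABox is inconsistent iff $\mathcal S\models\varphi\to\delta$. A tuple is a certain answer to $q$ iff $\mathcal S\models\varphi\to\delta\vee q$, with the answer variables named accordingly. Rules are preserved under direct products, and a product of countermodels for the single disjuncts is a countermodel for the disjunction. So each of these implications is entailed iff it is entailed for one of its disjuncts, and that is a $\Sigma$-rule. ∎

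### A.2 Proof of Lemma 5

The RIs hold by construction. The CIs without roles hold because every path satisfies exactly the concept names of a type.

Let $\mathsf{func}(r)\in\mathcal T$. As $r$ has no subroles, the $r$-successors of a path $p$ are its $r$-successors in $\mathcal I$ if $p\in\Delta^{\mathcal I}$, the preceding path if the last role of $p$ is $r^-$, and the paths $p\,r\,t'$. There is at most one of the first two kinds, and if there is one, then there is none of the third. Also, each $t$ has at most one $t'$ with $t\rightsquigarrow_rt'$, since $\exists r.t'\sqcap\exists r.t''$ implies $\exists r.(t'\sqcap t'')$ under $\mathcal T$.

Let $A\sqsubseteq\forall s.B\in\mathcal T$. Between elements of $\mathcal I$, it holds by (T). Consider paths $p$ and $p\,r\,t'$, where $t$ is the last type of $p$. If $r\sqsubseteq^*s$ and $A\in t$, then $B\in t'$ by maximality of $t'$. If $r^-\sqsubseteq^*s$ and $A\in t'$, then $\mathcal T\models t\sqsubseteq B$, so $B\in t$.

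Let $A\sqsubseteq\exists r.B\in\mathcal T$, and let $A$ be in the last type $t$ of $p$. Then $t\rightsquigarrow_rt'$ for some $t'$ containing $B$. If $p\,r\,t'$ is a path, we are done. Otherwise $r$ is functional, and there are two cases. If $p\in\Delta^{\mathcal I}$, then $p$ has an $r$-successor $e$ in $\mathcal I$, and $B\in\tau(e)$ by (T). If not, then $p=p'\,r^-t$. The last type of $p'$ then entails $\exists r^-.A$, and hence contains $B$ by functionality. ∎
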